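# A Short Proof of the Limit on Random-Access Plan Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan can be exponentially longer than the planning instance it solves and still be described by a small program that quickly returns any requested action. Bäckström and Jonsson (2012) proved that if every solvable STRIPS instance has a plan with such a program, of polynomial size and access time, then the polynomial hierarchy collapses. We give a short proof of this theorem, with the same collapse to the second level. It uses two action schemas, which force every plan to be a table of satisfying assignments for a $\forall\exists$ formula. It needs no advice-taking machines, no Karp–Lipton theorem and no earlier result about planning. With one more schema, we also show that the hypothesis of the theorem is equivalent to $\mathbf{PSPACE}\subseteq\mathbf{P/poly}$.

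## 1. Introduction

A long sequence need not be stored in order to be used. It is often enough to have a small program that takes a position and returns the element found there. This is attractive in automated planning, where even the shortest plan for an instance may have exponential length. For some classes of instances such programs always exist. Giménez and Jonsson (2008) showed that solvable instances in the class 3S have macro plans of polynomial size, and a macro plan can be accessed by position without being expanded.

Bäckström and Jonsson (2012) call a program of this kind a *compact random-access representation* (CRAR). Their central negative result, Theorem 25, says that the polynomial hierarchy collapses if every solvable STRIPS instance has some plan with a polynomial CRAR. Their limit on macro plans and their separation of random from sequential access both rest on it. The proof constructs an instance whose plan runs through all 3SAT formulae over $n$ variables, evaluates each under every assignment and records a verdict at a known position. A CRAR for this plan is polynomial advice for 3SAT, and the theorem of Karp and Lipton (1980) gives the collapse.

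We show that the plan does not have to decide anything. Given one true formula $\forall X\exists Y\,C$, it only has to list a satisfying assignment for each value of $X$, and two action schemas suffice to enforce this. A CRAR for the list is a small program that computes $Y$ from $X$. Guessing this program exchanges the two quantifiers, which collapses the hierarchy. This last step is well known: it appears in the usual proof of the Karp–Lipton theorem, and Liberatore (2005, Theorem 5) uses it for succinct models of quantified formulae. Our contribution is the direct passage from STRIPS plans to that step.

Section 2 fixes notation and states the facts we cite. Section 3 contains the whole proof of the theorem. Section 4, which that proof does not need, extends the construction to arbitrary quantifier prefixes. This recovers the intermediate conclusion $\mathbf{NP}\subseteq\mathbf{P/poly}$ of the original proof in a stronger form. Section 5 compares the proof with earlier work.

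## 2. Preliminaries

This section covers notation, planning and complexity theory, in that order.

### 2.1 General Notation

The size of an object $Z$ in bits is $\|Z\|$. For a set $X$ of atoms, $L(X)=\{x,\overline{x}\mid x\in X\}$ is the set of its literals, and $\overline{X}=\{\overline{x}\mid x\in X\}$. A clause is a set of literals, and a CNF formula is a set of clauses. Polynomial bounds are taken to have non-negative integer coefficients.

### 2.2 Planning

We use the planning language and the representation concept of Bäckström and Jonsson (2012).

**Definition 1.** A STRIPS *instance* $P=\langle V,A,I,G\rangle$ consists of a set $V$ of atoms, a set $A$ of actions, an initial state $I$ and a goal $G\subseteq L(V)$. A *state* is a subset of $V$, namely the atoms that are true. An action $a\colon \mathit{pre}\Rightarrow\mathit{post}$ is given by two consistent sets of literals. It is applicable when all literals in $\mathit{pre}$ hold. It makes those in $\mathit{post}$ hold and leaves the other atoms unchanged. A *plan* is a sequence of actions that can be applied in order from $I$ and ends in a state where $G$ holds. An instance with a plan is *solvable*.

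**Definition 2.** Let $p$ be a polynomial and $\omega$ a plan for $P$. A *$p$-CRAR* of $\omega$ is a deterministic Turing machine $\rho$ with $\|\rho\|\le p(\|P\|)$ that, given $i$ in binary with $1\le i\le|\omega|$, outputs the $i$th action of $\omega$ within $p(\|P\|)$ time and space.

Nothing is assumed about how $\rho$ can be found or verified. The bounds may equally be measured in the size of the frame $\langle V,A\rangle$, since this is polynomially related to $\|P\|$.

### 2.3 Complexity Theory

We write QBF for quantified Boolean formula and $\mathbf{PH}$ for the polynomial hierarchy. A problem is in $\Sigma_2^p$ if its yes-instances $w$ are those satisfying $\exists u\,\forall v\,R(w,u,v)$, where $u$ and $v$ have polynomial length and $R$ is decidable in polynomial time. The class $\Pi_2^p$ consists of the complements of these problems. A problem is in $\mathbf{P/poly}$ if it is decidable in polynomial time with a polynomial-length advice string that depends only on the input length.

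We cite the following standard facts. The main proof uses only part (a).

**Theorem 3.**

*(a) Deciding the truth of closed formulae $\forall X\exists Y\,C$, with $C$ in CNF, is $\Pi_2^p$-complete. If $\Pi_2^p\subseteq\Sigma_2^p$, then $\mathbf{PH}=\Sigma_2^p$ (Stockmeyer, 1976; Wrathall, 1976).*

*(b) Deciding the truth of closed prenex QBFs with a CNF matrix and at most three literals per clause is $\mathbf{PSPACE}$-complete (Stockmeyer, 1976).*

*(c) Nondeterministic polynomial space equals $\mathbf{PSPACE}$ (Savitch, 1970).*

## 3. The Limit on Random Access

The following is Theorem 25 of Bäckström and Jonsson (2012), with the level of the collapse made explicit.

**Theorem 4.** *Suppose that, for some polynomial $p$, each solvable STRIPS instance admits a plan that has a $p$-CRAR. Then $\mathbf{PH}=\Sigma_2^p$.*

The proof needs one construction. Let $\Phi=\forall X\exists Y\,C$ be a closed formula with $C$ in CNF and $X=\{x_1,\dots,x_n\}$, and let $r=|X|+|Y|$. For $0\le k<2^n$, a *$k$-witness* is an assignment to $X\cup Y$ that satisfies $C$ and gives $x_n\cdots x_1$ the binary value $k$. We view an assignment as a set of $r$ literals. Thus $\Phi$ is true if and only if there is a $k$-witness for every $k$.

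**Construction 5.** Let $M=\{m_z\mid z\in X\cup Y\cup C\}$ be a set of new atoms, called *marks*, with one for each variable and one for each clause. For a literal $\ell$ of the variable $v$, let
$$M_\ell=\{m_v\}\cup\{m_c\mid c\in C,\ \ell\in c\}.$$
The instance $P_\Phi$ has the atoms $M\cup\{x_1,\dots,x_{n+1}\}$, where $x_{n+1}$ is new. Its initial state is $\varnothing$, its goal is $\{x_{n+1}\}$ and its actions are those in Table 1.

| Action | Purpose |
|---|---|
| $\mathit{say}_\ell\colon\ \{\overline{m_v}\}\cup(\{\ell\}\cap L(X))\Rightarrow M_\ell$ | Name a literal; mark its variable and its clauses |
| $\mathit{inc}_i\colon\ M\cup\{\overline{x_i},x_{i-1},\dots,x_1\}\Rightarrow\overline{M}\cup\{x_i,\overline{x_{i-1}},\dots,\overline{x_1}\}$ | When all marks are set, erase them and count up |

Table 1: The actions of $P_\Phi$, for $v\in X\cup Y$, $\ell\in\{v,\overline v\}$ and $1\le i\le n+1$.

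For example, one plan for the formula $\forall x_1\exists y\,(x_1\vee y)\wedge(\overline{x_1}\vee\overline y)$ is
$$\langle \mathit{say}_{\overline{x_1}},\ \mathit{say}_{y},\ \mathit{inc}_1,\ \mathit{say}_{x_1},\ \mathit{say}_{\overline y},\ \mathit{inc}_2\rangle .$$
We say that $\langle\mathit{say}_{\ell_1},\dots,\mathit{say}_{\ell_r}\rangle$ *spells* the set $\{\ell_1,\dots,\ell_r\}$. *Row $k$* of a plan consists of the actions at positions $k(r+1)+1,\dots,k(r+1)+r$.

**Lemma 6.** *If $\Phi$ is true, then $P_\Phi$ is solvable. In every plan for $P_\Phi$, row $k$ spells a $k$-witness for all $0\le k<2^n$.*

*Proof.* Let $s_k$ be the state in which no mark is set and the counter $x_{n+1}\cdots x_1$ has value $k$. Start in $s_k$, where $k<2^n$. A sequence of $\mathit{say}$ actions is applicable exactly when it names each variable at most once and its literals over $X$ agree with $k$. An $\mathit{inc}$ action can follow exactly when every variable and every clause has been marked, that is, when the sequence spells a $k$-witness. This $\mathit{inc}$ action leads to $s_{k+1}$.

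The initial state is $s_0$, and the goal first holds when the counter reaches $2^n$. Hence every plan begins with a $0$-witness, an increment, a $1$-witness, an increment, and so on for all $k<2^n$. Each witness takes $r$ actions, so the one for $k$ occupies row $k$. Conversely, if $\Phi$ is true, then all these witnesses exist, and spelling them in order, each followed by its increment, gives a plan. □

*Proof of Theorem 4.* Given $\Phi$, compute $P_\Phi$ and $B=p(\|P_\Phi\|)$ in polynomial time. Let $R(\Phi,\rho,k)$ be the following test. Run the machine $\rho$ for at most $B$ steps on each of the $r$ positions of row $k$, and accept if and only if the outputs spell a $k$-witness. For $\|\rho\|\le B$, this takes time polynomial in $\|\Phi\|$. We claim that
$$\Phi\text{ is true}\iff\exists\rho\ (\|\rho\|\le B)\ \ \forall k\ (0\le k<2^n)\ \ R(\Phi,\rho,k).$$
If the right side holds, then every $k$ has a witness, so $\Phi$ is true. If $\Phi$ is true, then $P_\Phi$ is solvable by Lemma 6, so one of its plans has a $p$-CRAR $\rho$. By the same lemma, $\rho$ passes the test for every $k$.

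The right side is a $\Sigma_2^p$ condition. Theorem 3(a) therefore gives $\Pi_2^p\subseteq\Sigma_2^p$ and $\mathbf{PH}=\Sigma_2^p$. □

## 4. Arbitrary Quantifier Prefixes

The original proof obtains $\mathbf{NP}\subseteq\mathbf{P/poly}$ on its way to the collapse. A small extension of our construction gives more, and determines the exact strength of the hypothesis.

**Theorem 7.** *The hypothesis of Theorem 4 holds if and only if $\mathbf{PSPACE}\subseteq\mathbf{P/poly}$.*

Let $\Phi$ now be any closed prenex QBF with a CNF matrix $C$. Name its universal variables $x_n,\dots,x_1$ from left to right, and let $Y$ be its set of existential variables. Define $X$, $r$ and $k$-witnesses as before. For $y\in Y$, let $h(y)$ be the number of universal quantifiers to the right of $y$.

A *model* of $\Phi$ is a sequence $\alpha_0,\dots,\alpha_{2^n-1}$ in which each $\alpha_k$ is a $k$-witness, and $\alpha_k$ agrees with $\alpha_{k-1}$ on $y$ whenever $2^{h(y)}$ does not divide $k$. The second condition says that the value of $y$ depends only on $\lfloor k/2^{h(y)}\rfloor$, that is, on the universal variables to its left. A model is thus a table of Skolem functions, and $\Phi$ is true exactly when it has one.

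**Construction 8.** Define $P'_\Phi$ as in Construction 5, but add $Y$ to the atoms and replace the $\mathit{say}$ actions by
$$\begin{aligned}
\mathit{keep}_\ell&\colon\{\overline{m_v},\ell\}\Rightarrow M_\ell &&(v\in X\cup Y,\ \ell\in\{v,\overline v\}),\\
\mathit{pick}_\ell&\colon\{\overline{m_y}\}\cup\{\overline{x_i}\mid 1\le i\le h(y)\}\Rightarrow M_\ell\cup\{\ell\} &&(y\in Y,\ \ell\in\{y,\overline y\}).
\end{aligned}$$
Both actions count as naming $\ell$ when a row is spelled.

**Lemma 9.** *If $\Phi$ is true, then $P'_\Phi$ is solvable. In every plan for $P'_\Phi$, rows $0,\dots,2^n-1$ spell a model of $\Phi$.*

*Proof.* The marks, the counter and the literals over $X$ behave as in Lemma 6. It remains to determine which literals of a variable $y\in Y$ can be named in row $k$. If $2^{h(y)}$ divides $k$, then $x_1,\dots,x_{h(y)}$ are false, so either literal can be named by $\mathit{pick}$. Otherwise only $\mathit{keep}$ is available. A literal of $y$ holds after being named and stays true until $y$ is named again, so the one available literal is the one from row $k-1$. These are exactly the constraints that define a model. Hence every plan begins by spelling a model, and every model is spelled by some plan. □

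We use this lemma to read truth values from plans. Let $\psi(E)$ be a prenex QBF with free variables $E=\{e_1,\dots,e_q\}$, where $q=0$ is allowed. The formula
$$\forall e_q\cdots\forall e_1\,\exists b\ \bigl((b\wedge\psi)\vee(\overline b\wedge\neg\psi)\bigr)$$
is true. Rename the bound variables in the second copy of $\psi$ and bring the part after $\exists b$ into prenex form. Then convert the matrix to CNF in the usual way, with a new innermost existential variable for each gate. This takes polynomial time. Call the resulting true formula $\psi^*$.

In any model of $\psi^*$, the rows sharing a value $e$ of $e_q\cdots e_1$ also share a value of $b$. With these values fixed, those rows form a model of the remaining formula, which is equivalent to $b\leftrightarrow\psi(e)$. By Lemma 9 we obtain:

$(*)$ The instance $P'_{\psi^*}$ is solvable, and in each of its plans, row $e\cdot2^{h(b)}$ assigns to $b$ the truth value of $\psi(e)$.

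*Proof of Theorem 7.* Assume the hypothesis of Theorem 4. For $t>0$, let $c_1,\dots,c_q$ be the $O(t^3)$ clauses with at most three literals over $z_1,\dots,z_{2t}$, and let
$$\psi_t(E)=\forall z_1\exists z_2\cdots\forall z_{2t-1}\exists z_{2t}\ \bigwedge_{j=1}^q(\overline{e_j}\vee c_j).$$
Consider an input of length $t$ to the problem in Theorem 3(b). Rename its $i$th quantified variable to $z_{2i-1}$ if it is universal and to $z_{2i}$ otherwise. The input is then equivalent to $\psi_t(e)$, where $e$ is the characteristic vector of its clause set.

As advice for length $t$, take a $p$-CRAR of a plan for $P'_{\psi_t^*}$. Its size and access time are polynomial in $t$, and by $(*)$ one row of the plan decides the input. A $\mathbf{PSPACE}$-complete problem is thus in $\mathbf{P/poly}$, so $\mathbf{PSPACE}\subseteq\mathbf{P/poly}$.

Conversely, assume $\mathbf{PSPACE}\subseteq\mathbf{P/poly}$. Whether the goal of an instance $P$ is reachable from a given state within $d$ steps, with $d$ in binary, can be decided in polynomial space by guessing the steps and applying Theorem 3(c). Distances to the goal are therefore computable in polynomial space. For solvable $P$, let $\omega_P$ be the plan that always takes the first action in $A$ that reduces this distance. It has fewer than $2^{|V|}$ actions, and its $i$th action can be found in polynomial space by following it for $i$ steps.

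The set of triples $\langle P,i,j\rangle$ such that $P$ is solvable and action $i$ of $\omega_P$ is the $j$th member of $A$ is thus in $\mathbf{PSPACE}$, and hence in $\mathbf{P/poly}$. Pad $i$ and $j$ so that the length of a triple depends only on $P$. A machine that stores $P$ and the advice for this length, and tries each $j$ on input $i$, is a $p$-CRAR of $\omega_P$ for a polynomial $p$ independent of $P$. □

Bäckström and Jonsson (2012, Theorem 15) also consider a single access algorithm for all instances, and derive $\mathbf P=\mathbf{NP}$ from its existence. They ask in their Section 7.5 whether $\mathbf{NP}$ can be replaced by $\mathbf{PSPACE}$. Property $(*)$ shows that it can.

**Corollary 10.** *Suppose one algorithm gives access to some plan for each solvable STRIPS instance, either by listing its actions with polynomial delay or by returning its action at any given position in polynomial time. Then $\mathbf P=\mathbf{PSPACE}$.*

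*Proof.* Given a closed prenex QBF $\psi$, use the algorithm to obtain row $0$ of a plan for $P'_{\psi^*}$. This takes polynomial time, and by $(*)$ the row contains the truth value of $\psi$. Now apply Theorem 3(b). □

## 5. Discussion

We first compare the proof of Theorem 4 with two other routes, then identify the sources of its ingredients, and finally summarize.

### 5.1 Comparison with Earlier Proofs

The original proof uses thirteen action schemas, two nested counters, a chain of clause tests and eight further control atoms (Bäckström & Jonsson, 2012, Construction 26). This machinery makes the plan give a correct verdict on every formula, satisfiable or not. An advice-taking machine and the Karp–Lipton theorem then turn the verdicts into a collapse. Construction 5 handles one formula, and it may simply be unsolvable when that formula is false. The outer counter, the handling of false clauses, the verdicts and the advice all disappear.

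A second route follows from a remark of Liberatore (2005, Section 3.1.2): a $\mathbf{PSPACE}$-hard problem cannot always have short solutions that are verifiable within $\mathbf{PH}$, unless the hierarchy collapses. Applying this to CRARs takes two results about planning. One is the $\mathbf{PSPACE}$-hardness of STRIPS, which Bylander (1994) proves by simulating Turing machines. The other is a procedure for verifying that a machine represents a plan. The natural procedure checks that every destroyed precondition is restored before it is needed. That is a $\Pi_2^p$ condition, so it yields a collapse to the third level.

Our proof needs neither result and reaches the second level. In particular, the test $R$ never asks whether $\rho$ represents a plan. Any machine that supplies the witnesses proves $\Phi$.

### 5.2 Further Related Work

Liberatore (2005) also studies random access to plans when actions are given by circuits. Bäckström and Jonsson (2012, Section 7.4) identify his Theorem 17 as a counterpart of their result for that richer language. Bäckström, Jonsson, and Jonsson (2014) continue the comparison of compact plan representations.

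Encoding quantified formulae as planning instances is not new. Liberatore (2007) sketches an encoding for STRIPS with formulae as preconditions, and Porco, Machado, and Bonet (2013) translate problems in $\mathbf{PH}$ into STRIPS. Construction 5 is designed to be small and to place every witness at a fixed position in every plan.

Its parts are familiar as well. Marking satisfied clauses is standard in reductions from satisfiability to planning (see Bylander, 1994), and the counter is the one in Construction 5 of Bäckström and Jonsson (2012). Section 4 borrows two more ideas from their paper: atoms that select clauses, and a plan that announces an answer before proving it.

### 5.3 Conclusions and Open Questions

Two action schemas and one exchange of quantifiers show that solvable STRIPS instances do not all have plans with polynomial CRARs, unless $\mathbf{PH}=\Sigma_2^p$. With a third schema, such plans turn out to exist for all solvable instances precisely when $\mathbf{PSPACE}\subseteq\mathbf{P/poly}$.

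The method does not settle the question of Bäckström and Jonsson about non-uniform *sequential* access. The test $R$ must jump directly to row $k$, whereas a sequential representation may need exponentially many steps to get there.
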